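# Conditional density and mode in a censored Gaussian functional single-index model: logarithmic rates under algebraic α-mixing, polynomial rates under algebraic β-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the conditional density and mode of a right-censored response given a Gaussian functional covariate with polynomially decreasing eigenvalues. The density is Hölder continuous for the semi-metric defined by one unknown linear index, and it is estimated at a fixed curve of the Cameron–Martin space. Under algebraic β-mixing the minimax risk is bounded by a negative power of $n$. We prove that under algebraic α-mixing, however large the exponent, it lies between two powers of $1/\log n$. The two powers that we obtain differ. We also characterize the mixing rates that allow polynomial convergence in this model. Algebraic decay is necessary and sufficient for β-mixing, whereas decay of order $\exp(-k^\kappa)$ for some $\kappa>0$ is necessary and sufficient for α-mixing.

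**Key words:** conditional density; conditional mode; censored data; functional single index; mixing; minimax lower bound.

**AMS 2020 Mathematics Subject Classification:** 62G05; 62N01; 62R10; 62C20.

**Résumé.** Nous estimons la densité et le mode conditionnels d'une réponse censurée, en un point de l'espace de Cameron–Martin, dans un modèle höldérien à indice fonctionnel inconnu. La covariable est gaussienne et ses valeurs propres décroissent polynomialement. Sous β-mélange algébrique, une vitesse polynomiale est atteinte. Sous α-mélange algébrique, la vitesse minimax est logarithmique, quel que soit l'exposant.

## Introduction

Kernel estimators of the conditional density for censored α-mixing data were studied by Liang and Peng (2010) and Xiong and Ou (2019). Dabana, Agbokou and Gneyou (2024) consider a functional covariate and algebraic α-mixing, and give rates for the density and the mode. They aim at the optimal speed, and they close by proposing the β-mixing case. Since β-mixing implies α-mixing, upper bounds carry over at once. What remains to be decided is whether β-mixing allows anything better.

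The theory of Dabana et al. takes the semi-metric as given, although their numerical study builds it from the data. Choosing the semi-metric is a long-standing problem (Ferraty and Vieu (2006), Shang (2020)). A standard formulation is the functional single-index model of Ferraty, Peuch and Vieu (2003), in which the semi-metric is $|\langle v,x'-x''\rangle|$ for an unknown $v$. Its attraction is that, with independent data, it replaces the logarithmic rates of infinite dimension by polynomial ones (Chen, Hall and Müller (2011)). For the conditional density, see Attaoui, Laksaci and Ould Saïd (2011) in the independent case, Ling, Li and Yang (2014) in the α-mixing case, and Bouaziz and Lopez (2010) for censored data in finite dimension.

Under β-mixing, blocks of observations can be coupled with independent ones, and large classes of functions can then be handled (Yu (1994), Deb and Mukherjee (2024)). Under α-mixing one usually treats one function at a time and pays for a covering number, as in Lovas and Tukora (2026). This difference could be a weakness of the proofs, to be removed by assuming a large mixing exponent.

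We show that no method can remove it. Take a Brownian covariate, a Lipschitz single-index conditional density, and a fixed curve of the Cameron–Martin space. If $\beta(k)\le k^{-a}$ for some $a>0$, a kernel estimator converges at a polynomial rate. If only $\alpha(k)\le k^{-a}$, then for every $a>0$ the minimax risk lies between $(\log n)^{-9/2-o(1)}$ and $(\log n)^{-1+o(1)}$. We know of no published result of this kind for a fixed nonparametric model.

The lower bound rests on a stationary sequence of vectors over a finite field. Its whole past and whole future are almost independent in Rosenblatt's sense, yet $n$ consecutive terms usually span a space of very small dimension. Several ingredients come from elsewhere.

- Move-to-front chains on flags appear in Brown (2000), and the Hecke operators that describe them appear in Diaconis and Ram (2000).
- The use of projective planes to compare these operators goes back to Garland (1973).
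- Hiding a binary vector behind a low-rank matrix is an idea from cryptography (Impagliazzo, Levin and Luby (1989), Goldwasser et al. (2010)).
- Periodic links of a Gaussian index were used by Song, Zadik and Bruna (2021) to prove conditional computational hardness. Our bound is unconditional and applies to every estimator.

Section 1 defines the estimators and Section 2 lists the assumptions. Section 3 contains the theorems, and Section 4 specializes them to Brownian motion. The lemmas are proved in Section 5.

## 1. Construction of estimators

Let $(X_t,Y_t,C_t)_{t\in\mathbb Z}$ be strictly stationary, with $X_t$ in a separable Hilbert space $\mathcal H$ and $Y_t,C_t\ge0$. For $1\le t\le n$ we observe $X_t$, $T_t=\min(Y_t,C_t)$ and $\delta_t=\mathbb I_{\{Y_t\le C_t\}}$.

Fix $x\in\mathcal H$ and $\mathcal S=[0,1]$. The targets are the conditional density $f(\cdot|x)$ on $\mathcal S$ and its maximizer $\theta(x)$ on $\mathcal S$. Let $\mu$ be the law of $X$. Let $\lambda_1\ge\lambda_2\ge\cdots>0$ be its covariance eigenvalues and $(e_j)$ a corresponding orthonormal basis. Put $d_v(x',x'')=|\langle v,x'-x''\rangle|$.

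Take bandwidths $h_K\le1/2$ and $h_H$, with $1/h_H$ an integer. Choose a finite subset $\mathcal V$ of the unit ball such that, for every unit vector $v$, some $v_0\in\mathcal V$ satisfies
$$\sum_j\lambda_j\langle v-v_0,e_j\rangle^2\le h_K^2. \tag{1}$$
Suppose that $\lambda_j\asymp j^{-2\sigma}$. Discarding the coordinates with $\lambda_j\le h_K^2/2$ and covering the remaining Euclidean ball, we can and do arrange that
$$\log|\mathcal V|\le Ch_K^{-1/\sigma}\log(1/h_K). \tag{2}$$

We let the censoring depend on the covariate, so we work through the conditional hazard instead of using a global Kaplan–Meier weight. For $v,v'\in\mathcal V$ put
$$B_{v,v'}=\{x':d_v(x,x')\le h_K,\ d_{v'}(x,x')\le h_K\}.$$
Cut $\mathcal S$ into left-closed intervals $I$ of length $h_H$. For $y\in I$ set
$$\hat\zeta_{v,v'}(y)=\min\left\{\frac{\sum_{t=1}^n\delta_t\,\mathbb I_{\{X_t\in B_{v,v'},\,T_t\in I\}}}{\sum_{t=1}^n\mathbb I_{\{X_t\in B_{v,v'}\}}\,|I\cap[0,T_t]|},\ \frac A\eta\right\}, \tag{3}$$
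with value $0$ if the denominator vanishes. The constants $A$ and $\eta$ are those of Section 2.

We select the semi-metric by pairwise comparisons, in the manner of Goldenshluger and Lepski (2008):
$$\hat v\in\arg\min_{v\in\mathcal V}\ \max_{v'\in\mathcal V}\|\hat\zeta_{v,v'}-\hat\zeta_{v,v}\|_\infty .$$
The estimators are
$$\hat f_n(y|x)=\hat\zeta_{\hat v,\hat v}(y)\exp\Big(-\int_0^y\hat\zeta_{\hat v,\hat v}\Big),\qquad \hat\theta_n(x)\in\arg\max_{y\in\mathcal S}\hat f_n(y|x). \tag{4}$$

**Definition 1.** For a strictly stationary sequence and $k\ge1$,
$$\alpha(k)=\sup\{|P(E\cap E')-P(E)P(E')|:\ E\in\mathcal F_{-\infty}^0,\ E'\in\mathcal F_k^\infty\}.$$
The coefficient $\beta(k)$ is the total variation distance between the joint law of these two halves of the sequence and the product of their laws.

Both coefficients are subadditive over independent pairs of σ-fields (Bradley (2005), Theorem 5.1). In particular, adjoining independent randomness to each side does not increase them.

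## 2. Assumptions

Fix $b_1,b_2\in(0,1]$, $A\ge1$, $\eta\in(0,1/2]$ and $c_0\in(0,1/8]$.

**(H1)** The law $\mu$ is a given centered Gaussian law with $\lambda_j\asymp j^{-2\sigma}$, where $\sigma>1/2$.

**(H2)** $\|x\|_\mu^2:=\sum_j\langle x,e_j\rangle^2/\lambda_j<\infty$.

**(H3)** There is an unknown unit vector $v^*$ such that, for all $y,y'\in\mathcal S$ and $x',x''\in\mathcal H$,
$$f(y|x')\le A,\qquad |f(y|x')-f(y'|x'')|\le A\big(d_{v^*}(x',x'')^{b_1}+|y-y'|^{b_2}\big).$$

**(H4)** $Y$ and $C$ are independent given $X$. For every $x'$, both $P(Y>1|X=x')$ and $P(C>1|X=x')$ are at least $\eta$.

**(H5)** $f(\theta(x)|x)-f(y|x)\ge c_0(y-\theta(x))^2$ for all $y\in\mathcal S$.

Let $m:\mathbb N^*\to(0,1]$ be nonincreasing. Denote by $\mathcal P^\alpha(m)$ the class of strictly stationary laws that satisfy (H1)–(H5) and $\alpha(k)\le m(k)$ for all $k$. The symbol $R_n^\alpha(m)$ stands for either of the minimax risks
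$$\inf_{\tilde f}\sup_{\mathcal P^\alpha(m)}E\sup_{y\in\mathcal S}|\tilde f(y)-f(y|x)|,\qquad \inf_{\tilde\theta}\sup_{\mathcal P^\alpha(m)}E\big(\tilde\theta-\theta(x)\big)^2 .$$
The infima run over all estimators, and every statement below holds for both risks. We define $\mathcal P^\beta(m)$ and $R_n^\beta(m)$ in the same way. In inequalities, $c$ and $C$ are positive constants that depend neither on $n$ nor on the law in the class.

**Remark 1 (Comments on assumptions).** Condition (H2) places $x$ in the Cameron–Martin space. It controls small ball probabilities and is used only for the upper bounds. Condition (H3) is the Hölder condition of Dabana et al. (2024), imposed globally and for an unknown semi-metric. Condition (H4) requires no regularity of the censoring law. Condition (H5) plays the role of their Taylor expansion at the mode.

## 3. Main results

### 3.1. The lower bound under α-mixing

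**Theorem 1.** *There are $c>0$ and $n_0$ such that, if $n\ge n_0$, $\log n\le L\le n$ and $m(n^3)\ge e^{-L}$, then*
$$R_n^\alpha(m)\ge c\,(L^2\log n)^{-b_1(\sigma+1/2)}(\log L)^{-b_1/2}.$$
*This remains true without (H2), and when the uncensored responses are revealed.*

**Proof of Theorem 1.** Let $f_0$ be the density equal to $\frac12-\frac14(y-\frac12)^2$ on $[0,1]$ and to $25/96$ on $(1,3]$. Fix an odd $C^2$ function $\psi$ supported in $[-1,1]$, with $\psi'(0)\neq0$ and $|\psi|,|\psi'|,|\psi''|\le1/4$. For $0<\varepsilon\le1/4$ put $\Psi_\varepsilon(y)=\psi((y-\frac12)/\sqrt\varepsilon)$.

In all lower bounds the $C_t$ are i.i.d. and independent of everything else, with $P(C_t>1)\ge\eta$. We need two lemmas, of which the second is the main step.

**Lemma 1.** *(a) If $u\in\mathcal H$ and $\varepsilon\|u\|^{b_1}\le1/4$, then the conditional densities $f_0(y)$ and*
$$f_0(y)+\varepsilon\cos\big(2\pi\langle u,x'-x\rangle\big)\Psi_\varepsilon(y) \tag{5}$$
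*satisfy (H3)–(H5).*

*(b) Suppose that a class contains a law $P_*$ with $f(\cdot|x)=f_0$, and finitely many laws with $f(\cdot|x)=f_0+\varepsilon\Psi_\varepsilon$. Suppose that the laws of $(X_t,Y_t)_{1\le t\le n}$ under $P_*$ and under a mixture of the others are within $1/2$ in total variation. Then both minimax risks over the class are at least $c\varepsilon$.*

**Lemma 2.** *Let $n$ be large and $\log n\le L\le n$. There are a prime $q\ge e^{4L}$, an integer $p$ with $L\le p\le CL^2\log n$, and a strictly stationary sequence $(Z_t,W_t)$ with uniform marginal law on $\mathbb F_q^p\times\mathbb F_q$, such that:*

*(a) $\alpha(1)\le e^{-L}$, and $\alpha(k)=0$ for $k\ge n^3$;*

*(b) with probability at least $0.97$, the span of $Z_1,\dots,Z_n$ has fewer than $2^p$ elements;*

*(c) if $s$ is uniform on $\{0,1\}^p$ and independent of the sequence, the laws of $(Z_t,W_t)_{1\le t\le n}$ and $(Z_t,s\cdot Z_t)_{1\le t\le n}$ are within $1/20$ in total variation.*

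We first encode $Z_t$ in a Gaussian curve. For $j\le p$ let $U_j(x')$ be the fractional part of $\sqrt{(\log p)/\lambda_j}\,\langle x'-x,e_j\rangle$, and put
$$Q(x')=(\lfloor qU_j(x')\rfloor)_{j\le p}\in\mathbb F_q^p .$$
Under $\mu$ the $U_j$ are independent. By Poisson summation, their densities differ from $1$ by at most $2\sum_{l\ge1}p^{-2\pi^2l^2}\le1/(2p)$. Hence $q^p\mu(Q=z)\in[1/2,2]$ for every $z$. The function
$$w(x')=\frac1{2q^p\,\mu(Q=Q(x'))}$$
therefore takes values in $[1/4,1]$, and $\int w\,d\mu=1/2$.

For $s\in\{0,\pm1\}^p$ put
$$u_s=\sum_{j\le p}s_j\sqrt{(\log p)/\lambda_j}\;e_j,\qquad \varphi_s(x')=\langle u_s,x'-x\rangle .$$
Then
$$\|u_s\|\le\Omega:=\Big(\log p\sum_{j\le p}\lambda_j^{-1}\Big)^{1/2},\qquad \big|\cos(2\pi\varphi_s)-\cos(2\pi\,s\cdot Q/q)\big|\le2\pi p/q. \tag{6}$$
Take $\varepsilon=\frac14\min(1,\Omega^{-b_1})$.

Given the sequence of Lemma 2, generate the pairs $(X_t,Y_t)$ independently over $t$, each with a fair coin.

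- On heads, draw $X_t$ from $\mu(\cdot\,|\,Q=Z_t)$, then $Y_t$ from $f_0+\varepsilon\chi_t\Psi_\varepsilon/w(X_t)$.
- On tails, draw $X_t$ from $2(1-w)\mu$ and, independently, $Y_t$ from $f_0$.

Here $\chi_t\in[-1,1]$. The perturbed function is a density, because $f_0\ge7/16$ on $\mathcal S$ while the perturbation has integral zero and is bounded by $1/4$. Since $Z_t$ is uniform, $X_t$ has law $\mu$, and the probability of heads given $X_t$ is $w(X_t)$.

For $s\in\{0,1\}^p$, define three laws by the choice of $\chi_t$:
$$P_*:\ \chi_t=\cos\frac{2\pi W_t}q,\qquad P_s:\ \chi_t=\cos(2\pi\varphi_s(X_t)),\qquad P'_s:\ \chi_t=\cos\frac{2\pi\,s\cdot Z_t}q .$$

Under $P_*$, the variable $W_t$ is uniform and independent of $X_t$ and the coin, so the conditional density is $f_0$. Under $P_s$ it is exactly (5) with $u=u_s$, which equals $f_0+\varepsilon\Psi_\varepsilon$ at $x'=x$. In both cases the mixing coefficients are bounded by those of $(Z_t,W_t)$. By Lemmas 1(a) and 2(a), $P_*$ and all the $P_s$ belong to $\mathcal P^\alpha(m)$.

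The samples under $P_*$ and $P'_s$ result from applying one and the same Markov kernel to $(Z_t,W_t)_{1\le t\le n}$ and to $(Z_t,s\cdot Z_t)_{1\le t\le n}$. By Lemma 2(c), the sample laws under $P_*$ and $2^{-p}\sum_sP'_s$ are within $1/20$. By (6), those under $P'_s$ and $P_s$ are within $np/q$, which tends to zero uniformly in $L$.

Lemma 1(b) now gives $R_n^\alpha(m)\ge c\varepsilon$. The theorem follows from $\Omega^2\le Cp^{2\sigma+1}\log p$ and $p\le CL^2\log n\le CL^3$. ■

### 3.2. The convergence of the estimators

**Theorem 2.** *Suppose that $m(k)=O(k^{-a})$ for some $a>0$, and put $L_n=\log(1/m(\lceil\sqrt n\rceil))$. There is $\gamma>0$ such that, for every $\gamma'\in(0,b_1\sigma)$ and with suitable bandwidths, the maximal risks of the estimators (4) are*$$O(n^{-\gamma})\ \text{ on }\mathcal P^\beta(m),\qquad O\big(n^{-\gamma}+L_n^{-\gamma'}\big)\ \text{ on }\mathcal P^\alpha(m).$$

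**Proof of Theorem 2.** The numerators and denominators in (3), divided by $n$, are the empirical means of $M\le2|\mathcal V|^2/h_H$ functions with values in $[0,1]$. Let $\Delta_n$ be the largest absolute deviation of these means from their expectations.

**Lemma 3.** *Under (H1)–(H5),*
$$\frac{c_0}2\big(\hat\theta_n(x)-\theta(x)\big)^2\le\sup_{y\in\mathcal S}|\hat f_n(y|x)-f(y|x)|\le C\Big[\big(h_K\sqrt{\log(1/h_K)}\big)^{b_1}+h_H^{b_2}+\frac{\Delta_n}{h_K^2h_H}\Big].$$

**Lemma 4.** *For every integer $1\le g\le n$, with $K=\lfloor n/g\rfloor$,*
$$E\Delta_n\le\sqrt{\frac{\log(2MK)}{2K}}+\frac1K+K\min\{\beta(g),2M\alpha(g)\}.$$

Put $\rho=\min(1/2,a/8)$ and $g=\lceil n^{1-\rho}\rceil$. Then $K\asymp n^\rho$, $m(g)\le e^{-L_n}$ and $Ke^{-L_n/2}=O(1/K)$.

Take $h_H=1/\lceil h_K^{-b_1/b_2}\rceil$. By (2), $\log M\le Ch_K^{-1/\sigma}\log(1/h_K)$. Lemma 4 gives
$$E\Delta_n\le Cn^{-\rho/2}\sqrt{\log M+\log n}$$
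on $\mathcal P^\beta(m)$. It gives the same bound on $\mathcal P^\alpha(m)$ provided that $\log M\le L_n/2$.

Choose $\rho'>0$ so small that this bound, divided by $h_K^2h_H$, is $O(h_K^{b_1})$ whenever $h_K\ge n^{-\rho'}$. In the β-mixing case take $h_K=n^{-\rho'}$. In the α-mixing case take $h_K=\max(n^{-\rho'},L_n^{-\sigma'})$ with $\gamma'/b_1<\sigma'<\sigma$, so that $\log M\le L_n/2$ for large $n$. Lemma 3 gives the result for any $\gamma<b_1\rho'$. ■

**Remark 2.** If $v^*$ is known, take $\mathcal V=\{v^*\}$. Then $M\le2/h_H$, and the same proof gives a polynomial rate under algebraic α-mixing. The loss in Theorem 1 is therefore caused by having to learn the semi-metric.

### 3.3. The separation of α-mixing and β-mixing

**Theorem 3.** *Consider the model (H1)–(H5), with any nonincreasing $m:\mathbb N^*\to(0,1]$.*

*(i) $R_n^\beta(m)=O(n^{-\gamma})$ for some $\gamma>0$ if and only if $m(k)=O(k^{-a})$ for some $a>0$.*

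*(ii) $R_n^\alpha(m)=O(n^{-\gamma})$ for some $\gamma>0$ if and only if $m(k)=O(\exp(-k^\kappa))$ for some $\kappa>0$.*

*(iii) If $m(k)\asymp k^{-a}$, with any $a>0$, then*
$$(\log n)^{-3b_1(\sigma+1/2)-o(1)}\le R_n^\alpha(m)\le(\log n)^{-b_1\sigma+o(1)}.$$

**Proof of Theorem 3.** Theorem 2 gives sufficiency in (i) and (ii), and the upper bound in (iii). Theorem 1 with $L=(3a+1)\log n$ gives the lower bound in (iii).

Suppose that the condition on $m$ in (ii) fails, and fix $\kappa\in(0,1/4)$. Then $m(k)\ge\exp(-k^\kappa)$ for infinitely many $k$. For these $k$, apply Theorem 1 with $n=\lfloor k^{1/3}\rfloor$ and $L=k^\kappa$. We get $R_n^\alpha(m)\ge n^{-6\kappa b_1(\sigma+1/2)-o(1)}$ along a subsequence. Since $\kappa$ is arbitrarily small, no polynomial rate holds.

For necessity in (i) we show that $R_n^\beta(m)\ge c\,m(n)$. Mark the integers independently with probability $m(n)/(8n)$, and call $t$ special if $(t-n,t]$ contains a mark. The probability $\varepsilon$ of being special lies in $[m(n)/16,m(n)/8]$.

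Let the $X_t$ be i.i.d. with law $\mu$, independent of the marks and the responses. Given the marks, draw the $Y_t$ independently, from $f_0+\Psi_\varepsilon$ at special times and from $f_0$ otherwise. The conditional density is then (5) with $u=0$.

We have $\beta(k)=0$ for $k\ge n$. Erasing the marks in $(1-n,0]$ makes the future independent of the past, and changes it with probability at most $m(n)/8$. Hence $\beta(1)\le m(n)/4$, and the law belongs to $\mathcal P^\beta(m)$. With probability at least $3/4$, no time in $\{1,\dots,n\}$ is special. Lemma 1(b) applies, with $P_*$ the i.i.d. law of conditional density $f_0$. ■

### 3.4. Uniformity in the index for a single process

The processes in Theorem 1 depend on $n$, as is usual in a minimax bound. The next result shows that convergence uniformly in the index is already logarithmic at best along one fixed process.

**Theorem 4.** *Assume (H1) and let $a>0$. There is a strictly stationary sequence $(X_t)$ with marginal law $\mu$ and $\alpha(k)\le k^{-a}$ such that, for every large $n$, with probability at least $0.9$,*
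$$\sup_{\|v\|=1}\ \sup_\phi\Big|\frac1n\sum_{t=1}^n\phi(\langle v,X_t\rangle)-E\phi(\langle v,X_0\rangle)\Big|\ge(\log n)^{-3\sigma-2}.$$
*Here $\phi$ ranges over the $1$-Lipschitz functions bounded by $1$.*

**Proof of Theorem 4.** For $i\ge i_0$, with $i_0$ large, apply Lemma 2 with $n_i=2^{2^i}$ and $L=(3a+1)\log n_i$. It gives dimensions $p_i=O(8^i)$.

Cut the coordinates $\langle X,e_j\rangle$ into consecutive blocks of lengths $p_i$. Generate the blocks independently, each by the coin construction of Section 3.1 with $x=0$, applied to its own coordinates. The marginal law is $\mu$, and subadditivity gives
$$\alpha(k)\le\sum_{i:\,n_i^3>k}n_i^{-3a-1}\le k^{-a}.$$

Let $n_{i-1}<n\le n_i$, and work in block $i$. On the event of Lemma 2(b), two elements of $\{0,1\}^{p_i}$ define the same linear form on the span of $Z_1,\dots,Z_n$. Their difference $s\ne0$ satisfies $s\cdot Z_t=0$ for all $t\le n$. By (6), $\cos(2\pi\varphi_s(X_t))=1-o(1)$ on heads.

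The mean of $\cos(2\pi\varphi_s)$ is $o(1)$ under $\mu$, since $\varphi_s$ is Gaussian with variance at least $\log p_i$. It is $o(1)$ under $2w\mu$ by (6), since $Q$ is then uniform. It is therefore $o(1)$ under the law $2(1-w)\mu$ used on tails.

Conditionally on $(Z_t)$, Chebyshev's inequality shows that the empirical mean of $\cos(2\pi\varphi_s(X_t))$ is $\frac12+o_P(1)$. Its mean under $\mu$ is $o(1)$. It remains to divide by the Lipschitz constant, which is at most $C(\log n)^{3\sigma+3/2}\sqrt{\log\log n}$. ■

## 4. The case of a Brownian covariate

Let $X$ be Brownian motion in $L^2[0,1]$, so that $\sigma=1$. Condition (H2) means that $x$ is absolutely continuous, vanishes at $0$ and has a square-integrable derivative. For $b_1=1$, Section 3 gives the following bounds. They concern the uniform error of the density and the squared error of the mode, for every $a>0$, $\kappa>0$ and $\tau>1$.

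| Dependence | Index | Minimax risk |
|---|---|---|
| $\alpha(k)\le k^{-a}$ | known | at most a negative power of $n$ |
| $\beta(k)\le k^{-a}$ | unknown | at most a negative power of $n$ |
| $\alpha(k)\le k^{-a}$ | unknown | between $(\log n)^{-9/2-o(1)}$ and $(\log n)^{-1+o(1)}$ |
| $\alpha(k)\le e^{-(\log k)^\tau}$ | unknown | between $(\log n)^{-3\tau-3/2-o(1)}$ and $(\log n)^{-\tau+o(1)}$ |
| $\alpha(k)\le e^{-k^\kappa}$ | unknown | at most a negative power of $n$ |

In the fourth line the α-coefficients decrease faster than every power of $k$. The data are nevertheless far less informative, in the worst case, than β-mixing data with an arbitrarily small algebraic exponent.

## 5. Appendix

**Proof of Lemma 1.** (a) On $\mathcal S$ the function (5) is bounded by $1$, is $1$-Lipschitz in $y$, and has second derivative at most $-1/4$. The last fact gives (H5). Its mass beyond $1$ is $25/48$, which gives (H4). For the dependence on $x'$, use
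$$|\cos(2\pi z)-\cos(2\pi z')|\le2(\pi|z-z'|)^{b_1}$$
and $v^*=u/\|u\|$, with any $v^*$ if $u=0$. The same checks apply to $f_0$.

(b) The two densities at $x$ are at uniform distance $\varepsilon\|\psi\|_\infty$. Their modes are $\frac12$ and $\frac12+z_0\sqrt\varepsilon$, where $z_0\ne0$ maximizes $\psi(z)-z^2/4$. For every value of an estimator, the sum of the two losses is therefore at least $c\varepsilon$. Integrate this against the minimum of the two sample laws, which has mass at least $1/2$. ■

**Proof of Lemma 2.** Choose a prime $q\in[e^{4L},e^{5L}]$ and put
$$\ell=\lceil6L\rceil,\qquad r=\lceil\ell(1+\log(100n))\rceil,\qquad p=\lceil r\log_2q\rceil+10,\qquad N=p+2 .$$
Then $L\le p\le CL^2\log n$ and $\ell<N\le CL^3$.

*Step 1: operations on flags.* A flag in $V=\mathbb F_q^N$ is a chain $0=F_0\subset F_1\subset\cdots\subset F_N=V$ with $\dim F_i=i$. Give the set of flags its uniform probability. The norms in Steps 1–3 refer to the corresponding $L^2$ space.

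For $1\le i<N$, the *switch at $i$* replaces $F_i$ by one of the $q$ other subspaces strictly between $F_{i-1}$ and $F_{i+1}$, chosen uniformly. Let $\Gamma_i$ be its Markov operator. Let $\Pi_i$ be the conditional expectation given all members of the flag except $F_i$. Then
$$\Gamma_i=\Pi_i-q^{-1}(I-\Pi_i). \tag{7}$$
Thus $\Gamma_i$ is a self-adjoint contraction that preserves the uniform law.

For $1\le j\le D\le N$, the *move from $D$ to $j$* draws $z$ uniformly in $F_D\setminus F_{D-1}$. It replaces $F_i$ by $F'_i=F_{i-1}+\mathbb F_qz$ for $j\le i\le D$, and leaves the other members unchanged. We use two facts about this move.

First, the new flag depends on $z$ only through $F'_j$. Given the new flag, $z$ is uniform on $F'_j\setminus F_{j-1}$. The move has $q^{D-j}$ equally likely outcomes.

Second, the new flag has the same law as the result of successive switches at $D-1,D-2,\dots,j$. Indeed, these switches also have $q^{D-j}$ distinct, equally likely outcomes. Each outcome satisfies $F'_{i+1}=F_i+F'_i$ for $j\le i<D$, so it is an outcome of the move.

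*Step 2: a contraction.* Let $\Gamma$ be a product of at most $N^2$ of the operators $\Gamma_i$, in which every index $1,\dots,N-1$ occurs. We claim that
$$\|\Gamma g\|\le3N^4q^{-1/2}\|g\|\qquad\text{for every centered }g. \tag{8}$$

The projections $\Pi_i$ and $\Pi_l$ commute if $|i-l|\ne1$. Given all the other members, $(F_i,F_{i+1})$ is a uniform incident point–line pair in the projective plane of $F_{i+2}/F_{i-1}$. The incidence matrix $\mathsf I$ satisfies $\mathsf I\,\mathsf I^\top=qI+\mathbf 1\mathbf 1^\top$. The maximal correlation of point and line is therefore $\sqrt q/(q+1)$.

It follows that $\Pi_i\Pi_{i+1}$ and $\Pi_{i+1}\Pi_i$ are both within $q^{-1/2}$ of the conditional expectation given the other members. By (7),
$$\|\Pi_i\Gamma_l-\Gamma_l\Pi_i\|\le3q^{-1/2}\ \text{ for all }i,l,\qquad \|(I-\Pi_i)\Gamma_i\|=1/q .$$
Commuting $I-\Pi_i$ through $\Gamma$ until it meets $\Gamma_i$, we obtain
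$$\|(I-\Pi_i)\Gamma\|\le3N^2q^{-1/2}. \tag{9}$$

Next, for $j=1,\dots,N$ in turn, perform the move from $D$ to $j$, choosing $D\in\{j,\dots,N\}$ with probability proportional to $q^D$. At stage $j$ the vector drawn is uniform outside the current $F_{j-1}$. So the final flag is uniform, whatever the initial one.

By Step 1, the expectation operator is thus a convex combination of products of at most $N^2/2$ operators $\Gamma_i$. Telescoping each product gives, for centered $g'$,
$$\|g'\|\le\frac{N^2}2\max_i\|(I-\Gamma_i)g'\|\le N^2\max_i\|(I-\Pi_i)g'\|.$$
Take $g'=\Gamma g$ and use (9). This proves (8).

*Step 3: an almost independent sequence of low rank.* Let the depths $D_t$ be i.i.d. on $\{1,\dots,N\}$, with
$$P(D_t\ge j)=\exp\big(-(j-\ell-1)_+/\ell\big),\qquad1\le j\le N .$$
Consider the stationary Markov chain $(F^t)_{t\in\mathbb Z}$ with uniform marginal law in which $F^t$ arises from $F^{t-1}$ by the move from $D_t$ to $1$. Let $\xi_t\ne0$ be the vector drawn at time $t$. The law of $(\xi_t)$ is invariant under $GL(V)$.

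Put $r_0=0$ and $r_t=r_{t-1}+\mathbb I_{\{D_t>r_{t-1}\}}$. We have
$$\operatorname{span}(\xi_1,\dots,\xi_t)=F^t_{r_t}. \tag{10}$$
This follows by induction. If $D_t\le r_{t-1}$, then $\xi_t$ lies in the previous span, and the members of index at least $r_{t-1}$ do not change. Otherwise $\xi_t$ lies outside that span, and $F^t_{r_t}=F^{t-1}_{r_{t-1}}+\mathbb F_q\xi_t$. The same induction shows that $F^t_1,\dots,F^t_{r_t}$ are functions of $\xi_1,\dots,\xi_t$ and the depths.

Since $r_n\le\max_{1\le t\le n}D_t$,
$$P\big(\dim\operatorname{span}(\xi_1,\dots,\xi_n)>r\big)\le ne^{-(r-\ell)/\ell}\le1/100. \tag{11}$$

We now bound the coefficient $\alpha_\xi(1)$ of $(\xi_t)$. Let $t_j$ be the first time with $r_t=j$. It is almost surely finite, because $P(D_t=N)>0$. The variables $D^{(j)}=D_{t_j}$ are independent, and $D^{(j)}$ has the law of $D_1$ given $D_1\ge j$.

Put $G_j=\operatorname{span}(\xi_1,\dots,\xi_{t_j})$. Define the flags $\tilde F^0=F^0$ and
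$$\tilde F^j=(G_1,\dots,G_j,F^{t_j}_{j+1},\dots,F^{t_j}_N).$$
The last of them is $G=(G_1,\dots,G_N)$.

Condition on $\mathbf D=(D_t)_{t\ge1}$. Strictly between the times $t_{j-1}$ and $t_j$, the members of $F^t$ of index at least $j-1$ do not change. By (10) and Step 1, the draw at time $t_j$ can be made in two parts:

1. obtain $\tilde F^j$ from $\tilde F^{j-1}$ by the move from $D^{(j)}$ to $j$;
2. draw $\xi_{t_j}$ uniformly in $G_j\setminus G_{j-1}$.

The first parts involve only the flags $\tilde F^j$, so they can all be performed in advance. The second parts use only $G$. At every other time $t\ge1$ we have $D_t\le r_{t-1}$, so the draw uses only $\mathbf D$ and $\xi_1,\dots,\xi_{t-1}$. Consequently, given $\mathbf D$, the future $(\xi_t)_{t\ge1}$ depends on the past only through $G$.

The transition operator $\Gamma_{\mathbf D}$ from $F^0$ to $G$ is a product of at most $N^2/2$ operators $\Gamma_i$. The index $i$ occurs in it exactly when $j\le i<D^{(j)}$ for some $j$.

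If $i\le\ell$, it occurs because $D^{(1)}>\ell$. If $\ell<i<N$, each of the $\ell$ independent events $\{D^{(j)}>i\}$, $i-\ell<j\le i$, has probability at least $e^{-1}$. So some index is missing with probability at most $N(1-e^{-1})^\ell\le Ne^{-\ell/3}$.

Let $E_-$ be an event of $(\xi_t)_{t\le0}$ and $E_+$ an event of $(\xi_t)_{t\ge1}$. Write $g_-(F^0)=P(E_-|F^0)$ and $g_{\mathbf D}(G)=P(E_+|G,\mathbf D)$. Since $\mathbf D$ is independent of the past and of $F^0$,
$$P(E_-\cap E_+)-P(E_-)P(E_+)=E\big\langle g_--\bar g_-,\ \Gamma_{\mathbf D}(g_{\mathbf D}-\bar g_{\mathbf D})\big\rangle ,$$
where a bar denotes the mean over flags. Both centered functions have norm at most $1/2$. By (8),
$$\alpha_\xi(1)\le N^4q^{-1/2}+Ne^{-\ell/3}\le2N^4e^{-2L}. \tag{12}$$

*Step 4: uniform marginals and finite range.* Mark the integers independently with probability $1/(100n)$. A segment runs from one mark up to, but not including, the next. Call it short if its length is at most $n'=2\lceil200nL\rceil$.

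Given the marks, fill the segments independently. Fill a short segment with $\mathsf M\xi_1,\mathsf M\xi_2,\dots$, using a fresh copy of $(\xi_t)$ and a fresh uniform matrix $\mathsf M\in\mathbb F_q^{(p+1)\times N}$. Fill any other segment with i.i.d. uniform vectors of $\mathbb F_q^{p+1}$. Call the resulting sequence $(Z_t,W_t)$.

This sequence is strictly stationary. Its marginal law is uniform because $\xi_t\neq0$. Attach to each integer its mark, a copy of $(\mathsf M,\xi)$ and a uniform vector. Then $(Z_t,W_t)$ is a function of the i.i.d. data attached to $[t-n',t+n']$. Thus $\alpha(k)=0$ for $k>2n'$, and $2n'<n^3$ for large $n$.

Write the segment containing $0$ as $\{1-a_-,\dots,a_+\}$. The lengths $a_-$ and $a_+$ are independent geometric variables, and $P(a_-+a_+>n')\le2e^{-2L}$. The list of earlier segments, this segment with its position, and the list of later segments are mutually independent. So $\alpha(1)$ is at most the α-coefficient between the two strings of values on $\{1-a_-,\dots,0\}$ and $\{1,\dots,a_+\}$.

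A union bound over linear relations between its rows shows that $\mathsf M$ is onto with probability at least $1-1/q$. Fix a surjective matrix $\mathsf M_0$. By $GL(V)$-invariance, the law of the two strings is within $2e^{-2L}+1/q$ in total variation of the law of
$$\big((\mathsf M_0\xi_t)_{1-a_-\le t\le0},\ (\mathsf M_0\xi_t)_{1\le t\le a_+}\big),$$
where $a_-$, $a_+$ and $\xi$ are independent. This pair has α-coefficient at most $\alpha_\xi(1)$.

A change of $\epsilon$ in total variation changes an α-coefficient by at most $3\epsilon$. By (12) and $N\le CL^3$,
$$\alpha(1)\le2N^4e^{-2L}+6e^{-2L}+3/q\le e^{-L}$$
for large $n$. This proves (a).

*Step 5: hiding a linear relation.* Consider the event that $\{1,\dots,n\}$ lies in one short segment and the $n$ corresponding vectors $\xi_t$ span a space $V'$ of dimension $r'\le r$. By (11) it has probability at least $1-0.02-2e^{-2L}\ge0.97$. Since $q^r<2^p$, this proves (b).

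Condition on the marks and on these vectors, within that event. In a basis of $V'$, the restriction of $\mathsf M$ is a uniform $p\times r'$ matrix $\mathsf A$ together with an independent uniform row $\omega$. The two samples in (c) are the same function of $(\mathsf A,\omega)$ and of $(\mathsf A,s^\top\mathsf A)$, respectively.

For distinct $s,s'\in\{0,1\}^p$ we have $P(s^\top\mathsf A=s'^\top\mathsf A)=q^{-r'}$. The $\chi^2$-divergence of the second pair from the first is therefore at most
$$q^{r'}\big(2^{-p}+q^{-r'}\big)-1\le2^{-10}.$$
This computation is the leftover hash lemma. The conditional total variation distance is at most $1/64$. As $0.03+1/64<1/20$, this proves (c). ■

**Proof of Lemma 3.** The first inequality follows from (H5), because
$$f(\theta(x)|x)-f(\hat\theta_n(x)|x)\le2\sup_{y\in\mathcal S}|\hat f_n(y|x)-f(y|x)| .$$

For the second, write $h=h_K$. In the standardized coordinates $\langle X,e_j\rangle/\sqrt{\lambda_j}$, the set $B_{v,v'}$ is defined by two linear forms of norm at most $\sqrt{\lambda_1}$. Project onto a plane containing both. The set contains the inverse image of a disc of radius $h/\sqrt{\lambda_1}$ whose center has norm at most $\|x\|_\mu$. Hence $\mu(B_{v,v'})\ge ch^2$.

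Let $v_0$ approximate $v^*$ as in (1), and let $B=B_{v_0,v'}$ for any $v'\in\mathcal V$. On $B$,
$$d_{v^*}(X,x)\le h+h\|x\|_\mu+|\langle v^*-v_0,X\rangle| .$$
The variable $\langle v^*-v_0,X\rangle$ is centered Gaussian with variance at most $h^2$. Jensen's inequality for exponential moments bounds its mean absolute value given $B$ by $h\sqrt{2\log(2/\mu(B))}$. Therefore
$$E\big[d_{v^*}(X,x)^{b_1}\,\big|\,X\in B\big]\le C\big(h\sqrt{\log(1/h)}\big)^{b_1}. \tag{13}$$

Let $\zeta(y|x')=f(y|x')/P(Y>y|X=x')$ be the conditional hazard. By (H3) and (H4), it is bounded by $A/\eta$ on $\mathcal S$ and satisfies the Hölder condition of (H3) with another constant. By conditional independence, the normalized numerator and denominator of (3) have expectations
$$E\Big[\mathbb I_B(X)\int_I\zeta(y|X)P(T\ge y|X)\,dy\Big],\qquad E\Big[\mathbb I_B(X)\int_IP(T\ge y|X)\,dy\Big].$$

We have $\eta^2\le P(T\ge y|X)\le1$. So the second expectation is at least $ch^2h_H$. The ratio of the two is an average of $\zeta$ over $I\times B$, with weights bounded by $\eta^{-2}$ relative to normalized Lebesgue measure times $\mu(\cdot|B)$. By (13), for $y\in I$ it differs from $\zeta(y|x)$ by at most $C[(h\sqrt{\log(1/h)})^{b_1}+h_H^{b_2}]$.

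The truncated empirical ratio differs from this ratio by at most $C\Delta_n/(h^2h_H)$. This is the usual bound for a quotient when $\Delta_n$ is at most half the second expectation. Otherwise it follows from the truncation.

Thus $\epsilon:=\max_{v'}\|\hat\zeta_{v_0,v'}-\zeta(\cdot|x)\|_\infty$ is bounded by the right-hand side of the lemma. The selection criterion is at most $2\epsilon$ at $v_0$, and hence at $\hat v$. Since $\hat\zeta_{\hat v,v_0}=\hat\zeta_{v_0,\hat v}$, we get $\|\hat\zeta_{\hat v,\hat v}-\zeta(\cdot|x)\|_\infty\le3\epsilon$. Finally, the map $\zeta\mapsto\zeta\exp(-\int_0^\cdot\zeta)$ is Lipschitz in the uniform norm on functions from $\mathcal S$ to $[0,A/\eta]$. ■

**Proof of Lemma 4.** Replace each function $\phi$ of the observation at time $t$ by $\mathbb I_{\{O_t\le\phi\}}$, where the $O_t$ are auxiliary i.i.d. uniform variables. This does not increase the mixing coefficients. By Jensen's inequality it does not decrease $E\Delta_n$. So we may assume that the functions are binary.

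Split the sample into its residue classes modulo $g$. Each class has $K$ or $K+1$ terms. Its joint law is within $K\beta(g)$ of the i.i.d. law in total variation.

For an event $E'$ and a σ-field $\mathcal G$ we have $E|P(E'|\mathcal G)-P(E')|\le2\alpha(\mathcal G,\sigma(E'))$. So, for each single function, the law of its values along the class is within $2K\alpha(g)$ of the i.i.d. law.

By Hoeffding's inequality and a union bound, the maximal deviation in a class exceeds $z$ with probability at most
$$2Me^{-2Kz^2}+K\min\{\beta(g),2M\alpha(g)\}.$$
Take $z^2=\log(2MK)/(2K)$. Deviations are bounded by $1$, and $\Delta_n$ is at most a convex combination of the maximal deviations in the classes. The lemma follows. ■

## Conclusion

In the Gaussian single-index model (H1)–(H5), passing from algebraic α-mixing to algebraic β-mixing changes the minimax rate for the conditional density and mode from logarithmic to polynomial. Under α-mixing, a polynomial rate requires coefficients of order $\exp(-k^\kappa)$ for some $\kappa>0$, and this decay suffices. With a known index, algebraic α-mixing already gives a polynomial rate.

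We have not determined the exact power of $\log n$ in Theorem 3(iii), and we have not optimized the polynomial exponent in Theorem 2. It would also be of interest to find a checkable condition, weaker than β-mixing, under which the semi-metric can be learned at a polynomial rate.
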